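# A Short Correctness Proof for Goal-Driven Query Answering over Second-Order Dependencies with Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query over a database with dependencies can often be answered without computing a whole universal model. Tsamoura and Motik achieve this for second-order dependencies with equality, using a transformation that combines singularisation, relevance analysis, and magic sets. Their main theorem says that the transformation preserves query answers. Its proof compares each intermediate program with the next.

We give a simpler proof, which compares the input directly with the output. Soundness follows by expanding a model. Completeness follows from one quotient construction, used twice, and one induction on derivations. We assume that no existentially quantified individual variable is an argument of a function variable, and that the database has no facts over the query predicate. The original proof uses both conventions tacitly, and we show that the theorem fails without either. Our argument also shows that several families of rules generated by the transformation are redundant.

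## 1 Introduction

Dependencies are logical statements that constrain a database or supply facts missing from it. Second-order dependencies can also assert the existence of functions, which makes them suitable for composing schema mappings [7]. If they can derive equalities too, then almost any dependency may affect almost any query.

### 1.1 Background: Goal-Driven Query Answering

The magic sets transformation [1] restricts the evaluation of a logic program to the facts that a query asks for. Benedikt et al. [2] adapted it to first-order dependencies with equality. They remove the congruence axioms using Marnette's *singularisation* [9], discard irrelevant rules, apply magic sets, and then restore true equality.

Ten Cate et al. [4] used singularisation with second-order dependencies. Tsamoura and Motik [11] observed that completeness then requires functional reflexivity axioms, and that a restricted form of these suffices. On this basis, they extended the approach of [2] to second-order dependencies. The correctness of their transformation [11, Section 4.8] is the subject of this paper.

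### 1.2 Background: Correctness Proofs

The only proof of this result that we know is the original one. For singularisation, it runs a chase, proves an invariant about subterms, builds an intermediate interpretation with an extra element, and takes a quotient [11, Appendix A]. The later stages are treated by separate inductions [11, Section 4.7 and Appendices B, C, and E]. Much of that work arises because the equality axioms depend on the program. Whenever rules are discarded, one must show that the axioms lost with them were unnecessary, and that the required facts $t\approx t$ can still be derived.

For magic sets without equality, short declarative proofs are due to Mascellani and Pedreschi [10] and Drabent [5]. Our induction follows the pattern of [5, Appendix B]: the atoms that hold whenever they are requested are closed under the original rules. Our quotient is a variant of the usual one for equality axioms. The idea of dispensing with congruence by flattening atoms goes back to Brand [3]. Completing a partial algebra to a total one is a standard way to justify restricted axiom instances [6, 8].

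### 1.3 Our Contribution

We simplify the proof in two ways. First, we take the quotient of an *arbitrary* model of the singularised dependencies, and define its functions on suitably chosen representatives. This makes the chase, the invariant, and the intermediate interpretation unnecessary.

Second, we evaluate derivations from the singularised input directly in a model of the *final* program. Equality is the identity in that model, so facts $t\approx t$ need no derivation. The equality axioms of the programs in between never enter the argument.

### 1.4 Summary of Contributions and Paper Structure

Under the two conventions stated in the abstract, we provide:

- a self-contained proof that the transformation preserves query answers, for all of its nondeterministic choices and including its unique-name optimisation;
- a short proof of the singularisation theorem of [11]; and
- a proof that three parts of the transformation can be omitted.

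We bypass, and do not reprove, the stand-alone theorems of [11] on relevance analysis and magic sets. We do not discuss termination. Section 2 fixes notation, Section 3 recalls the transformation, and Section 4 states the results and proves their easy parts. Appendices A and B complete the proofs.

## 2 Preliminaries

**Logic.** Atoms over the predicate $\approx$ are *equalities*, and all other atoms are *relational*. The relation $\models$ treats $\approx$ as an ordinary predicate. The relation $\models_\approx$ admits only interpretations with *true equality*, in which $\approx$ is the identity. Distinct constants may have the same value. A term $f(\vec t)$ is *functional*, and it has *depth one* if each $t_i$ is a variable or a constant. A *fact* is a ground atom, and a *base instance* is a finite set of function-free relational facts. We write $\vec a$ for a tuple of constants.

**Logic Programs.** A *program* $P$ is a finite set of rules $H\leftarrow A_1\wedge\dots\wedge A_n$. A rule is *safe* if each of its variables occurs in its body. The facts entailed by $P\cup B$ form the least Herbrand model of $P\cup B$, which is obtained from $B$ by applying the rules in rounds. The domain of a Herbrand model consists of all ground terms.

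**Dependencies.** We fix a *query predicate* $Q$.

**Definition 1.** A *generalised second-order dependency* is a sentence $\Sigma=\exists\vec f.(\delta_1\wedge\dots\wedge\delta_n)$ whose conjuncts have the form $\forall\vec x.[\varphi(\vec x)\to\exists\vec y.\psi(\vec x,\vec y)]$. The body $\varphi$ and the nonempty head $\psi$ are conjunctions of atoms with terms of depth at most one. Relational body atoms are function-free, and each variable of $\vec x$ occurs in one of them. The predicate $Q$ occurs only in heads of the form $Q(\vec x')$ with $\vec x'\subseteq\vec x$.

Throughout, $\Sigma$ and the base instance $B$ obey two conventions.

- **(C1)** No variable of $\vec y$ is an argument of a function variable.
- **(C2)** $B$ contains no $Q$-fact.

Both are used in Step 5 of [11, Appendix A]. Moreover, (C1) is needed for the Skolemised program to be well-formed in the sense of [11], as the later stages require. Neither convention limits expressivity. For (C1), split a conjunct into $\varphi\to\exists\vec y.X(\vec x,\vec y)$ and $X(\vec x,\vec y)\to\psi$ with $X$ fresh. For (C2), rename $Q$ to a fresh $Q_0$ in $B$ and add $Q_0(\vec x)\to Q(\vec x)$. Example 4 shows that neither can be dropped.

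**Equality Axioms.** Function symbols are either *true* or *Skolem* symbols, and $D$ is a fresh unary predicate. Consider the following axioms.

$$
\begin{aligned}
&D(c)\leftarrow \qquad\qquad D(x_i)\leftarrow R(\vec x) &&(1)\\
&x\approx x\leftarrow D(x) &&(2)\\
&y\approx x\leftarrow x\approx y\qquad\qquad x\approx z\leftarrow x\approx y\wedge y\approx z &&(3)\\
&f(\vec x)\approx f(\vec y)\leftarrow \textstyle\bigwedge_i\big(D(x_i)\wedge x_i\approx y_i\wedge D(y_i)\big) &&(4)\\
&f(\vec x)\approx f(\vec y)\leftarrow \textstyle\bigwedge_i x_i\approx y_i &&(5)\\
&R(\dots,y,\dots)\leftarrow R(\dots,x,\dots)\wedge x\approx y &&(6)
\end{aligned}
$$

For a program or a set of dependencies $P$, these are instantiated with the constants $c$, relational predicates $R$, and *true* function symbols $f$ of $P$, except that $R\ne Q$ in (1). The set $\mathsf{SG}(P)$ consists of (1)–(4), and $\mathsf{EQ}(P)$ consists of (1)–(3), (5), and (6).

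## 3 The Transformation

We now recall the seven stages of Algorithm 1 of [11]. We describe each stage by its result. All predicates introduced along the way are fresh.

### 3.1 From Dependencies to a Logic Program

The set $\Sigma_1$ consists of the conjuncts of $\Sigma$, with function variables read as true function symbols.

A *singularisation* $\Sigma_2$ of $\Sigma_1$ is obtained in two steps. First, each dependency $\varphi\to Q(x_1,\dots,x_m)$ becomes $\varphi\wedge\bigwedge_i x_i\approx x_i'\to Q(x_1',\dots,x_m')$, where the $x_i'$ are fresh *output variables*. Second, suppose that an argument $t$ of a relational body atom is a constant, or a variable with another occurrence in a relational body atom. This occurrence is replaced by a fresh variable $z$, and $z\approx t$ is added to the body. The second step is repeated exhaustively.

The sets $\Sigma_1$ and $\Sigma_2$ are equivalent under true equality. In each dependency of $\Sigma_2$, the arguments of the relational body atoms are pairwise distinct variables. They comprise all universal variables except the output variables.

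*Skolemisation* replaces each existential variable by $g(\vec x')$, where $g$ is a fresh Skolem symbol and $\vec x'$ lists the universal variables of the head. Taking one rule per head atom gives the program $P_3$. Note that $\mathsf{SG}(P_3)=\mathsf{SG}(\Sigma_2)$. We write $J$ for the least Herbrand model of $P_3\cup\mathsf{SG}(P_3)\cup B$.

### 3.2 Relevance Analysis

Choose a base instance $B'$ and a map $\eta$ from constants to constants that fixes the constants of $P_3$ and satisfies $\eta(B)\subseteq B'$. Let $I$ be the least Herbrand model of $P_3\cup\mathsf{SG}(P_3)\cup B'$.

The analysis may run in *UNA mode* if the unique name assumption holds, that is, if $J$ contains no equality between distinct constants. (As in [2], this condition takes the equality axioms into account.) In UNA mode, the facts $c\approx c$ with $c$ a constant are *exempt*. Otherwise no fact is exempt.

The *marked* facts and *visited* rule instances are defined inductively.

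- Each fact $Q(\vec a)\in I$ is marked.
- A ground instance of a rule of $P_3\cup\mathsf{SG}(P_3)$ other than (2) is visited if its head is marked and its body is contained in $I$.
- Each body fact of a visited instance is marked unless it is exempt.

The program $P_4$ consists of the rules of $P_3$ that have a visited instance, simplified as follows. Consider in turn each body equality that is exempt in all visited instances of its rule. If it has the form $x\approx t$ or $t\approx x$, where $x$ occurs in a relational body atom and $t$ is a variable or a constant, delete it and replace $x$ by $t$ throughout the rule.

### 3.3 Magic Sets

A *guard* of a relational atom $R(\vec t)$ is an atom $m_R^\alpha(\vec t^{\,\alpha})$, where $\alpha$ is a set of argument positions and $\vec t^{\,\alpha}$ is the corresponding subtuple. The guards of $s\approx t$ are $m_\approx(s)$ and $m_\approx(t)$. The predicates of guards are called *magic*. The program $P_5$ is generated together with a set $\mathcal M$ of magic predicates.

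**(M1)** $P_5$ contains the rule $m_Q^\emptyset\leftarrow{}$, and $m_Q^\emptyset\in\mathcal M$.

**(M2)** Let $H\leftarrow\varphi$ be a rule of $P_4$, and let $G$ be a guard of $H$ with predicate in $\mathcal M$. A sideways information passing strategy orders $\varphi$ as $A_1,\dots,A_n$ and selects a guard $G_i$ of each $A_i$, subject to two conditions:

- **(S1)** each variable of $G_i$ occurs in one of $G,A_1,\dots,A_{i-1}$;
- **(S2)** if $A_i$ is an equality, each variable of $G_i$ occurs in a relational atom among $A_1,\dots,A_{i-1}$.

Then $P_5$ contains $H\leftarrow G\wedge\varphi$. Whenever the predicate of $A_i$ is $\approx$ or occurs in a head of $P_4$, it also contains $G_i\leftarrow G\wedge A_1\wedge\dots\wedge A_{i-1}$, and the predicate of $G_i$ is in $\mathcal M$.

**(M3)** If $m_\approx\in\mathcal M$, then $P_5$ contains $m_\approx(x_i)\leftarrow m_\approx(f(\vec x))\wedge D(x_i)$ for each true symbol $f$ of $P_4$ and each $i$.

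**(M4)** $P_5$ also contains certain rules of the forms below. Here $f$ is a true symbol of $P_4$, $m_D$ is the unary magic predicate of $D$, and $G$ is an atom with predicate in $\mathcal M$ and no argument other than $x$. It will not matter which of these rules are present.

$$
\begin{aligned}
m_\approx(y)&\leftarrow m_\approx(x)\wedge x\approx y &\qquad m_D(x_i)&\leftarrow m_\approx(f(\vec x))\\
G&\leftarrow m_D(x) & m_D(y)&\leftarrow m_\approx(f(\vec x))\wedge D(x_i)\wedge x_i\approx y
\end{aligned}
$$

### 3.4 Restoring True Equality

The program $P_6$ is obtained from $P_5$ by the following steps, which introduce *graph predicates* $\Gamma_c$ and $\Gamma_f$.

- **(F1)** In each body, replace each constant $c$ by a fresh variable $z_c$ and add the atom $\Gamma_c(z_c)$. Add the rule $\Gamma_c(c)\leftarrow{}$.
- **(F2)** In each body, replace each term $f(\vec s)$ by a fresh variable $z_{f(\vec s)}$ and add the atom $\Gamma_f(\vec s,z_{f(\vec s)})$.
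- **(F3)** For each $f$ occurring in a body of $P_5$, and each resulting rule $H\leftarrow\varphi$ with a term $f(\vec t)$ in $H$, add $\Gamma_f(\vec t,f(\vec t))\leftarrow\varphi$.
- **(F4)** For each true symbol $f$ of $P_5$, add the rule with head $\Gamma_f(\vec x,f(\vec x))$ and the body of (4).

Finally, $P_7$ is obtained from $P_6$ by exhaustively deleting body atoms $x\approx t$ and replacing the variable $x$ by $t$ in the rule. The programs $P_6$ and $P_7$ are equivalent under true equality.

## 4 Correctness of the Transformation

We state the results in Section 4.1, prove their easy parts in Section 4.2, and introduce our main tool in Section 4.3. Section 4.4 records a consequence of the proof.

### 4.1 Overview

The following is the main theorem of [11].

**Theorem 2.** *Let $\Sigma$ be a generalised second-order dependency and $B$ a base instance satisfying (C1) and (C2). Let $P_7$ be any program obtained from them as in Section 3. Then $P_7$ is safe, and its rule bodies contain no equalities, function symbols, or constants. Moreover, for each tuple of constants $\vec a$,*
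$$\{\Sigma\}\cup B\models_\approx Q(\vec a)\quad\text{if and only if}\quad P_7\cup\mathsf{EQ}(P_7)\cup B\models Q(\vec a).$$

On the way, we prove the singularisation theorem [11, Section 4.3].

**Theorem 3.** *Under (C1) and (C2), for each singularisation $\Sigma_2$ of $\Sigma_1$ and each tuple of constants $\vec a$, we have $\Sigma_1\cup B\models_\approx Q(\vec a)$ if and only if $\Sigma_2\cup\mathsf{SG}(\Sigma_2)\cup B\models Q(\vec a)$.*

Theorem 3 provides each answer with a derivation in $J$. To prove Theorem 2, we follow that derivation inside a model of $P_7$ that has true equality and satisfies only the answers entailed by $P_7\cup\mathsf{EQ}(P_7)\cup B$.

**Example 4.** Both theorems need both conventions. For (C1), take $B=\{A(a)\}$ and the conjuncts
$$A(x)\to\exists y.\,y\approx x\wedge R(f(y)),\qquad A(x)\wedge R(z)\wedge f(x)\approx z\to Q(x).$$
These entail $Q(a)$ under true equality. With $g$ the Skolem symbol, $J$ contains $g(a)\approx a$ but not $D(g(a))$. Hence (4) does not yield $f(a)\approx f(g(a))$, and $Q(a)\notin J$.

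For (C2), take $R(x,y)\to x\approx y$ and $B=\{R(a,b),Q(a)\}$. Then $Q(b)$ is entailed under true equality, but $Q(b)\notin J$. In both cases, relevance analysis with $B'=B$ discards all rules, so $P_7$ misses the answer too.

### 4.2 Safety and Soundness

A term is *anchored* in a rule if it is a constant, or a variable that is an argument of a body atom over $D$ or over a relational predicate of $\Sigma$. Under the axioms (1), each match of the body sends the anchored terms into $D$.

**Proposition 5.** *Each rule of $P_3,\dots,P_7$ is safe and has terms of depth at most one. Its body does not mention $Q$, and each argument of a functional term in its head is anchored. The bodies of $P_7$ consist of relational atoms over variables.*

*Proof.* For $P_3$, this follows from (C1) and the form of $\Sigma_2$. In addition, the relational body atoms of $P_3$ are function-free. The simplification that produces $P_4$ preserves all of these properties. In $P_5$, safety follows from (S1). The only new heads with functional terms are guards of equalities, whose variables are anchored by (S2). Steps (F1)–(F4) preserve the stated properties and leave only variables as arguments of body atoms.

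By (S2) and the form of (M4), each body equality of $P_5$ has a side whose variables all occur in relational body atoms. Hence each body equality of $P_6$ joins two variables, at least one of which occurs in a relational body atom. Eliminating it merges them into a variable that occurs in such an atom. This preserves safety, anchoring, and the property of equalities just stated, so the process continues until no equality is left. ∎

**Proposition 6.** *Each model of $\{\Sigma\}\cup B$ with true equality becomes a model of $P_7\cup\mathsf{EQ}(P_7)\cup B$ once the function symbols and the fresh predicates are suitably interpreted.*

*Proof.* Interpret the true symbols by witnesses for $\exists\vec f$, so that $\Sigma_1$ and $\Sigma_2$ hold. Let the Skolem symbols select witnesses for the existential variables wherever witnesses exist, so that $P_3$ holds. Let $D$ and all magic predicates hold everywhere. Let $\Gamma_c$ contain just the value of $c$, and let $\Gamma_f$ be the graph of $f$.

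Each rule of $P_4$ is a substitution instance of a rule of $P_3$ with some atoms $t\approx t$ deleted, so it holds. Each rule of $P_5$ has a magic head or is a rule of $P_4$ with an extra body atom, so it holds too. Steps (F1) and (F2) preserve the meaning of each rule in this model, and the added rules have heads that are always true. Thus $P_6$ and $P_7$ hold. The axioms $\mathsf{EQ}(P_7)$ hold because $\approx$ is the identity and $D$ holds everywhere. ∎

### 4.3 Quotients

Both completeness arguments turn an interpretation with ordinary equality into one with true equality.

**Definition 7.** Let $N$ be an interpretation that satisfies (3). The union of $\approx^N$ and the identity is then an equivalence relation, and we write $[d]$ for the class of $d$. Given a representative $\rho(C)\in C$ of each class $C$, the *quotient* $\bar N$ has the classes as its domain, has true equality, and is otherwise defined by

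$$
\begin{aligned}
c^{\bar N}&=[c^N],\\
f^{\bar N}(C_1,\dots,C_n)&=[f^N(\rho(C_1),\dots,\rho(C_n))],\\
R^{\bar N}&=\{\langle[d_1],\dots,[d_n]\rangle\mid\vec d\in R^N\}\quad\text{for relational }R\neq Q,\\
Q^{\bar N}&=\{\langle C_1,\dots,C_n\rangle\mid C_1\times\dots\times C_n\subseteq Q^N\}.
\end{aligned}
$$

Since representatives are used, $\bar N$ is defined even if the functions of $N$ do not respect $\approx^N$. A valuation $\pi$ in $N$ induces a valuation $[\pi]$ in $\bar N$. A term $t$ *commutes* under $\pi$ if $t^{\bar N,[\pi]}=[t^{N,\pi}]$. Variables and constants always commute. The following observations are immediate.

- **(Q1)** If an atom not over $Q$ holds in $N$ under $\pi$ and its arguments commute, then it holds in $\bar N$ under $[\pi]$. In particular, $N\models B$ implies $\bar N\models B$, by (C2).
- **(Q2)** If $\bar N\models Q(\vec a)$, then $N\models Q(\vec a)$.

**Example 8.** A quotient is also useful for the last stage. The rule $S(x,y,g(x,y))\leftarrow R(x,y)\wedge x\approx y$, with $g$ a Skolem symbol, is turned into $S(y,y,g(y,y))\leftarrow R(y,y)$. Given $R(a,b)$ and $a\approx b$, the first rule creates the term $g(a,b)$. The second does not, and (5) is unavailable for $g$. Thus $P_7$ need not reproduce the facts of $P_6$ literally. In a quotient, however, $g(a,b)$ and $g(b,b)$ have the same value.

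### 4.4 Redundant Rules

Our proof does not use everything that the transformation provides.

**Corollary 9.** *Theorem 2, with the same hypotheses, remains true after any combination of the following changes:*

1. *relevance analysis visits no instances of the axioms (1);*
2. *the rules (M4) are omitted;*
3. *step (F4) is omitted.*

*Proof.* Neither Propositions 5 and 6 nor Appendix B rely on these instances being visited or on these rules being present. ∎

Tsamoura and Motik identify the rules (F4) as a major cost in their second-order experiments, and they leave open whether this cost is avoidable [11, Section 5.4]. Corollary 9 shows that these rules are not needed for correctness when the whole transformation, including magic sets, is applied.

## 5 Conclusion

We have proved the correctness of the transformation of [11], under its two tacit conventions, by relating its input directly to a model of its output. The proof also identifies redundant parts of the transformation. We have not measured the effect of removing them, and doing so would be a natural next step.

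## A Proof of Theorem 3

The theorem follows from a single lemma about quotients.

**Lemma A.1.** *Let $N\models\Sigma_2\cup\mathsf{SG}(\Sigma_2)\cup B$, and choose $\rho(C)\in D^N$ whenever $C$ meets $D^N$. Then $\bar N\models_\approx\Sigma_1\cup B$.*

*Proof.* By (Q1), $\bar N$ satisfies $B$. Since $\bar N$ has true equality, it suffices to verify each $\delta\in\Sigma_2$. Consider a match of the body of $\delta$ in $\bar N$.

Each relational body atom is matched to the image of a tuple of the corresponding relation of $N$. The arguments of these atoms are pairwise distinct variables, so choosing one such tuple per atom defines a valuation $\pi$ under which they all hold in $N$. Extend $\pi$ to the output variables, if any, by arbitrary members of their classes. The given match is then $[\pi]$.

Call a term of $\delta$ *inner* if it is neither an output variable nor an existential variable. By (1), inner variables and constants have values in $D^N$. Now let $f(\vec u)$ be a functional term of $\delta$. Its arguments are inner by (C1), so their values $d_i$ lie in $D^N$. Hence so do the representatives $e_i=\rho([d_i])$. We have $d_i\approx^N e_i$, using (2) if $d_i=e_i$, and so (4) gives $f^N(\vec d)\approx^N f^N(\vec e)$. Therefore every term of $\delta$ commutes, however $\pi$ is extended to the existential variables. By (2) and (4), also $N,\pi\models t\approx t$ for each inner term $t$.

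Each body equality holds in $\bar N$, so by commutation the values of its sides in $N$ are related by $\approx^N$ or identical. At least one side is inner, so the equality holds in $N$ in both cases. Thus the body of $\delta$ holds in $N$ under $\pi$, and hence so does the head.

If the head does not mention $Q$, extend $\pi$ by witnesses and apply (Q1). Otherwise the head is $Q(x_1',\dots,x_m')$. The values of the $x_i'$ were arbitrary members of their classes, so the product of these classes is contained in $Q^N$. In both cases the head holds in $\bar N$. ∎

*Proof of Theorem 3.* ($\Rightarrow$) Let $N\models\Sigma_2\cup\mathsf{SG}(\Sigma_2)\cup B$. Lemma A.1 and the hypothesis give $\bar N\models Q(\vec a)$, so $N\models Q(\vec a)$ by (Q2).

($\Leftarrow$) A model of $\Sigma_1\cup B$ with true equality satisfies $\Sigma_2\cup\mathsf{SG}(\Sigma_2)$ once $D$ is made to hold everywhere. It therefore satisfies $Q(\vec a)$. ∎

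## B Proof of Theorem 2

Recall that $J$ is the least Herbrand model of $P_3\cup\mathsf{SG}(P_3)\cup B$. The Skolem terms provide witnesses, so $J\models\Sigma_2\cup\mathsf{SG}(\Sigma_2)\cup B$. Let $E$ be the least Herbrand model of $P_7\cup\mathsf{EQ}(P_7)\cup B$. Let $M=\bar E$, where each class that contains a constant is represented by a constant.

**Lemma B.1.** *$M$ satisfies $B$, $P_6$, and the axioms (1) for $P_7$.*

*Proof.* The facts of $B$ and the axioms (1) pass from $E$ to $M$ by Definition 7. Since $M$ has true equality, it remains to verify $P_7$.

We first show that a constant occurring as an argument of a Skolem symbol in $P_7$ represents its own class. Such occurrences are created only in UNA mode. In that mode, Lemma A.1 applied to $J$ gives a model of $\{\Sigma\}\cup B$ in which distinct constants have distinct values. By Proposition 6, $E$ then contains no equality between distinct constants, so each constant is a representative.

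Now consider a match in $M$ of the body of a rule $H\leftarrow\varphi$ of $P_7$. Let $\sigma$ send each variable to the representative of its value. By Proposition 5 and the congruence axioms (6), we have $\varphi\sigma\subseteq E$, and so $H\sigma\in E$.

Each term $f(\vec u)$ of $H$ commutes under $\sigma$. If $f$ is a Skolem symbol, this is because each $u_i\sigma$ is a representative. If $f$ is true, then each $u_i$ is anchored, so $D(u_i\sigma)\in E$. Using (2) if necessary, $E$ then contains $u_i\sigma\approx\rho([u_i\sigma])$, and (5) applies. Hence $H$ holds in $M$: by (Q1) if its predicate is not $Q$, and by (6) for $Q$ otherwise. ∎

Call a ground term *known* if each of its functional subterms $f(\vec s)$, including the term itself, satisfies the following conditions:

- **(K1)** $f$ occurs in $P_4$;
- **(K2)** $M\models D(s_i)$ for each $i$;
- **(K3)** $M\models\Gamma_f(\vec s,f(\vec s))$, provided that $f$ occurs in a body of $P_5$.

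Constants are known, and so are subterms of known terms. Conditions (K1)–(K3) depend only on $f$ and on the values of $\vec s$ in $M$. A fact is *confirmed* if it holds in $M$ and its arguments are known. In particular, all facts of $B$ are confirmed.

**Lemma B.2.** *The confirmed facts are closed under the rules of $P_5$.*

*Proof.* Let $H\leftarrow\varphi$ be a rule of $P_5$ such that all facts of $\varphi\sigma$ are confirmed. Give each variable introduced by (F1) and (F2) the value in $M$, under $\sigma$, of the term that it replaces. The rewritten body then holds in $M$: the atoms over $\Gamma_c$ hold by the rules of (F1), and the atoms over $\Gamma_f$ hold by (K3). Since $M\models P_6$, we obtain $M\models H\sigma$.

By safety, $\sigma$ maps each variable of $H$ to a subterm of a known term. It remains to check (K1)–(K3) for $f(\vec u)\sigma$, where $f(\vec u)$ is a term of $H$. Condition (K1) holds because $P_5$ has no function symbols beyond those of $P_4$. Condition (K2) holds because each $u_i$ is anchored and $M$ satisfies (1). Condition (K3) holds by the rule added in (F3). ∎

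Extend $\eta$ to terms and facts by applying it to each constant. A fact $F\in J$ is *relevant* if $\eta(F)$ is marked or $F$ has the form $t\approx t$.

**Lemma B.3.** *Let $r$ be a rule of $P_3$ or one of its axioms (3) and (4). Let $r\sigma$ be a ground instance with body in $J$ and head $F$, where $\eta(F)$ is marked. Then all body facts of $r\sigma$ are relevant. If $r\in P_3$, then $P_4$ contains a rule $r'$ such that $r'\sigma$ has head $F$ and its body is contained in that of $r\sigma$.*

*Proof.* The map $\eta$ sends $B$ into $B'$ and instances of each rule to instances of the same rule, so $\eta(J)\subseteq I$. Hence $\eta(r\sigma)$ is visited, and the image of each body fact of $r\sigma$ is marked or exempt. If the image is exempt, then we are in UNA mode and the fact is an equality in $J$ between constants, so it has the form $d\approx d$. This proves the first claim. It also shows that $x\sigma=t\sigma$ whenever the simplification of $r$ replaces $x$ by $t$, which proves the second. ∎

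A fact is *requested* if it has a confirmed guard with predicate in $\mathcal M$.

**Lemma B.4.** *Each relevant and requested fact $F\in J$ whose predicate is not $D$ is confirmed.*

*Proof.* We use induction on the round in which $F$ enters $J$. If $F\in B$, it is confirmed. If $F$ is $t\approx t$, it holds in $M$, and $t$ is known because $m_\approx(t)$ is confirmed.

Otherwise, $\eta(F)$ is marked, and $F$ is derived from earlier facts by a rule $r$ other than (1) and (2). These earlier facts are relevant by Lemma B.3. By the induction hypothesis, those not over $D$ are confirmed as soon as they are requested. We distinguish four cases for $r$.

*Symmetry.* The premise has the same guards as $F$, so it is confirmed. Hence so is $F$.

*Transitivity.* Let $F$ be $s\approx t$, derived from $s\approx u$ and $u\approx t$. Suppose that the request is $m_\approx(s)$; the other case is symmetric. Then $s\approx u$ is requested, and so confirmed. Thus $u$ is known and has the same value as $s$ in $M$, so $m_\approx(u)$ is confirmed. Therefore $u\approx t$ is confirmed, and so is $F$.

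*Axiom (4).* Let $F$ be $f(\vec s)\approx f(\vec t)$. Suppose that the request is $m_\approx(f(\vec s))$; the other case is again symmetric. Since $f(\vec s)$ is known, $f$ occurs in $P_4$ and each $D(s_i)$ is confirmed. By (M3) and Lemma B.2, each $m_\approx(s_i)$ is confirmed, and hence so is each premise $s_i\approx t_i$. The terms $\vec t$ are thus known and have the same values as $\vec s$ in $M$. It follows that $f(\vec t)$ is known and that $M\models F$.

*A rule of $P_3$.* By Lemma B.3, $F=H\sigma$ for a rule $H\leftarrow\varphi$ of $P_4$ such that $\varphi\sigma$ consists of earlier relevant facts. The request for $F$ is $G\sigma$ for some guard $G$ of $H$. Let $A_i$ and $G_i$ be as in (M2). We show, for $i=1,\dots,n$ in turn, that $A_i\sigma$ is confirmed.

- Suppose that the predicate of $A_i$ is $\approx$ or occurs in a head of $P_4$. Lemma B.2, applied to $G_i\leftarrow G\wedge A_1\wedge\dots\wedge A_{i-1}$, shows that $G_i\sigma$ is confirmed. Thus $A_i\sigma$ is requested, and so confirmed.
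- Otherwise, $A_i\sigma$ is relational and relevant, so $\eta(A_i\sigma)$ is marked. If a rule of $P_3$ derived $A_i\sigma$, then Lemma B.3 would put its predicate in a head of $P_4$. The axioms derive only facts over $D$ and $\approx$. Hence $A_i\sigma\in B$, and it is confirmed.

Lemma B.2, applied to $H\leftarrow G\wedge\varphi$, now shows that $F$ is confirmed. ∎

*Proof of Theorem 2.* The syntactic claims are part of Proposition 5, and the direction ($\Leftarrow$) follows from Proposition 6.

For ($\Rightarrow$), assume $\{\Sigma\}\cup B\models_\approx Q(\vec a)$. Every model of $\Sigma_1$ satisfies $\Sigma$, so Theorem 3 gives $Q(\vec a)\in J$. This fact is relevant, because $\eta(Q(\vec a))$ lies in $I$ and is therefore marked. It is requested, by (M1) and Lemma B.2. Lemma B.4 gives $M\models Q(\vec a)$, and (Q2) gives $Q(\vec a)\in E$. That is, $P_7\cup\mathsf{EQ}(P_7)\cup B\models Q(\vec a)$. ∎
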